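# Almost Global Intrinsic Formation Control of All Regular Polytopes in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies intrinsic formation control on the sphere $\mathcal S^{d-1}$, $d\ge3$, where neighboring agents repel each other through a common gain. For every convex regular polytope we give an explicit unweighted graph with one agent per vertex. Under this graph the polytope, up to orthogonal transformations, is exponentially stable and attracts almost every initial state. The gain can be taken as $1+\kappa\cos\theta$, with $\kappa>0$ below a threshold that depends on the polytope. The graphs are undirected, except for cross-polytopes and the 120-cell. The main tool is a spectral criterion that excludes undesired stable equilibria without computing them. It applies even to the $2^d$ agents of a hypercube.

**Key words:** Attitude control; formation control; almost global stability; regular polytopes.

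## 1 Introduction

A basic question in multi-agent coordination is which collective patterns can emerge from simple interactions. In attitude coordination the state is often a pointing direction, or *reduced attitude* [5], which evolves on a sphere. Continuous feedback cannot stabilize a point of such a space globally [3], so the natural goal is convergence from almost every initial state. For consensus, this was obtained in [13] on all spheres of dimension at least two.

Formations are harder to obtain than consensus. In the *intrinsic* approach the control contains no formation error, and the pattern is selected by the inter-agent graph. Ring graphs give antipodal and cyclic formations [17]. The complete graph with gain $a(1+\cos\theta)$ stabilizes the regular tetrahedron almost globally [20]. The closest work is that of Zhang, He, Hong and Hu [19]. They obtain local exponential stability of the five Platonic solids by an eigenvalue test, and leave almost global stability open because the equilibria become too difficult to enumerate.

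Related energies appear in geometry and optimization. Simplices, cross-polytopes, the icosahedron and the 600-cell minimize many all-to-all repulsive energies [6], but this does not exclude other local minima, which are observed in experiments [2]. For a constant gain, our energy is a Burer–Monteiro problem of rank $d$ with $N$ unit vectors. General results exclude spurious minima if $d>N/2$, or for generic costs if $d$ exceeds about $\sqrt{2N}$ [4]. Other results assume a rank-one optimum [16] or small rank-width [18]. Here $N$ can be $2^d$, and the optimum occupies all $d$ dimensions.

The contributions of this paper are as follows.

1. The stabilization result of [19] is extended from the five Platonic solids to all convex regular polytopes of dimension $d\ge3$, and from local to almost global convergence (Theorem 5.7). No edge weights or auxiliary agents are used.
2. For symmetric undirected graphs, almost global convergence is reduced to one entrywise matrix inequality that involves only the graph and the target (Theorems 5.2 and 5.4).
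3. This inequality is verified for hypercubes of arbitrarily large dimension.

We keep the form of the protocol in [19], but choose our own graphs and gains. Our gains are close to constant, and nothing is claimed for the particular gain $\exp(2\cos\theta)$ of [19]. Cross-polytopes and the 120-cell use directed edges.

## 2 Notation and Preliminary

A graph has nodes $1,\dots,N$, and $\mathcal N_i$ is the set of agents measured by agent $i$. The adjacency matrix of an undirected graph is $A$.

We write $\mathbb E$ for the average over nodes. For functions on the nodes, $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$. The *normalized entries* of a matrix $H$ are $H(i,j)=NH_{ij}$, so that $\langle f,Hg\rangle=\mathbb E_{i,j}[H(i,j)f_ig_j]$.

### 2.1 Regular Polytopes

In each dimension $d\ge3$ the simplex, the cross-polytope and the cube are regular. The only other convex regular polytopes are the icosahedron and dodecahedron for $d=3$, and the 24-cell, 600-cell and 120-cell for $d=4$ [8].

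For unit vectors $Z=(z_1,\dots,z_N)$, put $s_{ij}=z_i^Tz_j$. Let $\mathcal L$ be the space of functions $i\mapsto w^Tz_i$, $w\in\mathbb R^d$. If $Z$ is centrally symmetric, $i'$ denotes the antipode of $i$. A function is then *even* if $f_{i'}=f_i$ and *odd* if $f_{i'}=-f_i$.

Let $\varphi=(1+\sqrt5)/2$, and identify $\mathbb R^4$ with the quaternions. The 24-cell is the group $\mathbb T$ consisting of the signed coordinate vectors and $\frac12(\pm1,\pm1,\pm1,\pm1)$. Adding the even coordinate permutations of $\frac12(\pm\varphi,\pm1,\pm\varphi^{-1},0)$ gives the 600-cell, which is the binary icosahedral group $\mathbb I$.

### 2.2 Convergence of Analytic Systems

Three standard facts will be used.

- **(F1)** Let $\mathcal M$ be a compact manifold of equilibria. Suppose that at each of its points all but $\dim\mathcal M$ eigenvalues of the linearization have negative real part. Then $\mathcal M$ is exponentially stable, and each nearby solution converges exponentially to a point of $\mathcal M$ [9].
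- **(F2)** Let $W$ be analytic and $\delta>0$. A precompact $C^1$ curve $\zeta(t)$ converges if $\dot W\le-\delta\|\nabla W\|\|\dot\zeta\|$ along it and $\dot W=0$ implies $\dot\zeta=0$ [1]. This Łojasiewicz argument is local, so it applies on analytic manifolds.
- **(F3)** For a smooth flow on a compact manifold, the initial states that converge to an equilibrium having an eigenvalue of positive real part form a null set. This follows from the center-stable manifold theorem for the time-one map; see [11].

## 3 Reduced Attitude Control

Agent $i$ has state $\Gamma_i\in\mathcal S^{d-1}$. Put $\xi_{ij}=\Gamma_i^T\Gamma_j=\cos\theta_{ij}$ and $P_i=I-\Gamma_i\Gamma_i^T$. The closed-loop system is

$$\dot\Gamma_i=-P_i\sum_{j\in\mathcal N_i}h(\xi_{ij})\Gamma_j. \tag{1}$$

For $d=3$ this is the system of [19], with the gain written as a function of $\cos\theta_{ij}$. For $0<\kappa_0<1$, we call $h$ *$\kappa_0$-admissible* if it is analytic on $[-1,1]$ and satisfies

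$$|h-1|\le\kappa_0,\qquad 0<h'\le\kappa_0.$$

Examples are $1+\kappa\xi$ and $e^{\kappa\xi}$ for small $\kappa>0$. Admissible gains are positive, so every interaction is repulsive.

System (1) commutes with rotations and reflections. The desired formation is therefore

$$\mathcal M_Z=\{(Rz_1,\dots,Rz_N):R\in O(d)\}.$$

**Definition 3.1.** A graph and a gain *achieve* $Z$ if

(a) $Z$ is an equilibrium of (1), and all but $\dim\mathcal M_Z$ eigenvalues of its linearization are negative;

(b) for almost every initial state, the solution converges to a point of $\mathcal M_Z$.

By (F1), $\mathcal M_Z$ is then exponentially stable and the convergence in (b) is exponential.

**Problem 1.** For each convex regular polytope of dimension $d\ge3$, find an unweighted graph on its vertices and a positive gain that achieve it.

For an undirected graph, (1) is the negative gradient flow of

$$E=\sum_{\text{edges }\{i,j\}}\psi(\xi_{ij}),\qquad \psi'=h.$$

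Define the *stress matrix* $S$ by

$$S_{ij}=A_{ij}h(\xi_{ij})\quad(i\ne j),\qquad S_{ii}=-\sum_jA_{ij}h(\xi_{ij})\xi_{ij}.$$

Let $\mathbf\Gamma$ be the $N\times d$ matrix with rows $\Gamma_i^T$. Equilibria are characterized by $S\mathbf\Gamma=0$. On tangent vectors $v_i\perp\Gamma_i$ the Hessian is

$$\operatorname{Hess}E(v)=\sum_{i,j}S_{ij}v_i^Tv_j+\sum_{\text{edges }\{i,j\}}h'(\xi_{ij})(v_i^T\Gamma_j+\Gamma_i^Tv_j)^2. \tag{2}$$

A critical point with positive semidefinite Hessian is called a *second-order point*.

**Lemma 3.2.** *Let the graph be undirected and $h$ analytic. Suppose the second-order points of $E$ are exactly the points of $\mathcal M_Z$, and the null space of the Hessian at $Z$ is the tangent space of $\mathcal M_Z$. Then $Z$ is achieved.*

*Proof.* The linearization is minus the Hessian, which gives (a). Every solution converges by (F2), and almost every solution converges to a second-order point by (F3). ∎

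## 4 Design of Graph

Except for cross-polytopes, each graph consists of a symmetric undirected *core*, possibly with further agents attached.

### 4.1 Symmetric Cores

**Assumption 4.1.** The configuration $Z\subset\mathcal S^{d-1}$, $d\ge3$, and its undirected graph satisfy the following.

(a) They are invariant under a group of orthogonal maps that is transitive on $Z$, and the stabilizer of $z_i$ acts irreducibly on $z_i^\perp$.

(b) Every edge has $s_{ij}\le0$, and some edge has $s_{ij}\neq-1$.

(c) The least eigenvalue $-\mu$ of $A$ has eigenspace $\mathcal L$.

By (a) and (b), each $z_i$ together with its neighbors spans $\mathbb R^d$. In particular $\dim\mathcal L=d$.

We use the following cores, with the cube written as $\{\pm1\}^d/\sqrt d$.

| Polytope | Core nodes | Edges |
|---|---|---|
| simplex, icosahedron, dodecahedron, 600-cell | all vertices | $s_{ij}<0$ |
| cube with $d\equiv2 \pmod 4$ | all vertices | $s_{ij}<0$ |
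| 24-cell, cube with $d\equiv0\pmod 4$ | all vertices | $s_{ij}\le0$ |
| cube with $d$ odd | vertices with an even number of minus signs | $s_{ij}<0$ |

The core of the 3-cube is a tetrahedron.

**Proposition 4.2.** *All these cores satisfy Assumption 4.1. Apart from cubes with $d\ge7$, their spectra are as follows, with multiplicities in brackets.*

| Core of | $\mu$ | Eigenvalues of $A$ on $\mathcal L^\perp$ |
|---|---|---|
| simplex | $1$ | $d$ |
| icosahedron | $1+\sqrt5$ | even: $6,\ 0[5]$; odd: $(\sqrt5-1)[3]$ |
| dodecahedron | $3+\sqrt5$ | even: $10,\ 0[9]$; odd: $2[4],\ (\sqrt5-3)[3]$ |
| 24-cell | $5$ | $15,\ 3[2],\ 1[8],\ -1[9]$ |
| 600-cell | $11+6\sqrt5$ | even: $45,\ 5[18],\ 0[16],\ -3[25]$; odd: $4[16],\ (6\sqrt5-11)[4],\ -1[36]$ |
| 4-cube | $3$ | $11,\ 3,\ 1[4],\ -1[6]$ |
| 5-cube | $3$ | $5,\ 1[10]$ |
| 6-cube | $10$ | even: $22,\ 10,\ 2[15],\ -2[15]$; odd: $2[20],\ -2[6]$ |

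*Proof.* See Appendix A.1. ∎

### 4.2 Inter-agent Topology

The 120-cell is built on an inscribed 600-cell by means of the next lemma.

**Lemma 4.3.** *The vertex set of the 120-cell can be placed so that it contains $\mathbb I$. For every other vertex $z$ there is an explicit nine-element set $C_z\subset\mathbb I$ with*

$$\sum_{q\in C_z}q=6z,\qquad \sum_{q\in C_z}(z^Tq)\,q=\tfrac92z. \tag{3}$$

*Proof.* See Appendix A.2. ∎

**Definition 4.4.** The graph $\mathcal G_Z$ of a regular polytope is its core graph, except in the following cases.

- *Cube with $d$ odd.* Each vertex outside the core is joined to its antipode in the core by one undirected edge.
- *120-cell.* The core is that of the 600-cell $\mathbb I$. Each other agent $z$ measures the nine agents $-C_z$ and is measured by no one.
- *Cross-polytope $\{\pm e_1,\dots,\pm e_d\}$.* Agent $e_k$ measures all $\pm e_l$ with $l<k$, and agent $-e_k$ measures only $e_k$.

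Each undirected $\mathcal G_Z$ is invariant under all symmetries that fix a vertex, as in the graph symmetry assumption of [19].

## 5 Stability Analysis of Desired Formations

We first reduce the problem to a positivity property of the stress matrix at constant gain. We then give tests for this property and apply them to the polytopes. Assumption 4.1 is in force in Sections 5.1 and 5.2.

### 5.1 Reduction to Constant Gain

For $h\equiv1$ we have $S=A+\Lambda$, where $\Lambda$ is diagonal with entries $\lambda_i=-\sum_jA_{ij}\xi_{ij}$.

**Definition 5.1.** The graph is *coercive* if, for $h\equiv1$, the matrix $A+\Lambda$ is positive definite on $\mathcal L^\perp$ at every second-order point.

In the next proof, the treatment of rank-deficient states is that of [10], and the uniqueness step is a stress-matrix argument in the manner of [7].

**Theorem 5.2.** *For a coercive graph there is $\kappa_0>0$ such that every $\kappa_0$-admissible gain satisfies the hypotheses of Lemma 3.2.*

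*Proof.* For small $\kappa_0$, the matrix $S$ is positive definite on $\mathcal L^\perp$ at every second-order point. Otherwise, take counterexamples with $\kappa_0\to0$ and pass to a convergent subsequence of states. By (2), the limit is a second-order point for $h\equiv1$, and it violates coercivity.

We claim that $S\succeq0$ at every second-order point. If $\mathbf\Gamma$ has rank $d$, then $S$ has at least $d$ zero eigenvalues and at least $N-d$ positive ones, which proves the claim. If the rank is smaller, choose a unit vector $w$ orthogonal to all $\Gamma_i$. Taking $v_i=f_iw$ in (2) gives $f^TSf\ge0$ for every $f$.

Let $S^*$ be the stress matrix at $Z$. The vector $\sum_jA_{ij}h(s_{ij})z_j$ is fixed by the stabilizer of $z_i$, so it is parallel to $z_i$. Hence $S^*$ vanishes on $\mathcal L$. Since $S^*$ is close to $A+\mu I$, for small $\kappa_0$ it is positive semidefinite with null space $\mathcal L$. By (2), $Z$ is a second-order point.

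Now let $\mathbf\Gamma$ be any second-order point, and put $T=[\xi_{ij}]$ and $T^*=[s_{ij}]$. These matrices have equal diagonals, and $ST=S^*T^*=0$. Therefore

$$\begin{aligned}0&\le\sum_{i,j}A_{ij}\big(h(\xi_{ij})-h(s_{ij})\big)(\xi_{ij}-s_{ij})\\&=\operatorname{tr}\big((S-S^*)(T-T^*)\big)=-\operatorname{tr}(ST^*)-\operatorname{tr}(S^*T)\le0.\end{aligned}$$

It follows that $\xi_{ij}=s_{ij}$ on edges and that $S^*\mathbf\Gamma=0$. Thus $\Gamma_i=Gz_i$ for some matrix $G$. The matrix $W=G^TG-I$ satisfies $z_j^TWz_i=0$ for $j\in\mathcal N_i\cup\{i\}$. These $z_j$ span $\mathbb R^d$, so $Wz_i=0$ for all $i$. Hence $W=0$ and $\mathbf\Gamma\in\mathcal M_Z$.

Finally, a null vector of the Hessian at $Z$ makes both terms of (2) vanish, so $v_i=Gz_i$. The same argument with $W=G+G^T$ shows that $G$ is skew-symmetric. Thus $v$ is tangent to $\mathcal M_Z$. ∎

### 5.2 Tests for Coercivity

In this subsection $h\equiv1$ and $\mathbf\Gamma$ is a second-order point. We call the graph *antipodal* if $Z$ is centrally symmetric, $i\mapsto i'$ is an automorphism, and each $\{i,i'\}$ is an edge. In that case $\bar\Lambda$ denotes the diagonal matrix with entries $\bar\lambda_i=(\lambda_i+\lambda_{i'})/2$.

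**Lemma 5.3.**

(a) *Every $\lambda_i$ is positive.*

(b) *Suppose the graph is antipodal, $d\ge4$, and $i$ has a neighbor $j\ne i'$ that is not adjacent to $i'$. Then $\bar\lambda_i>1$.*

(c) *If the graph is antipodal and $A+\bar\Lambda$ is positive definite on both the even and the odd part of $\mathcal L^\perp$, then $A+\Lambda$ is positive definite on $\mathcal L^\perp$.*

*Proof.* (a) For an edge $\{i,j\}$, choose a unit vector $w\perp\Gamma_i,\Gamma_j$. Testing (2) with multiples of $w$ at these two nodes gives $\lambda_i,\lambda_j\ge0$ and $\lambda_i\lambda_j\ge1$.

(b) The last inequality gives $\bar\lambda_i\ge1$. Suppose equality holds. For every $w\perp\Gamma_i,\Gamma_{i'}$, the field with $v_i=w$, $v_{i'}=-w$ and no other nonzero component makes (2) vanish. It is therefore a null vector of the Hessian. Pairing it with fields supported at $j$ gives $P_jw=0$. This is impossible, since these $w$ form a space of dimension at least two.

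(c) Let $Y$ have rows $y_i^T=(\Gamma_i+\Gamma_{i'})^T$. The equilibrium equations give $\sum_jA_{ij}y_j=-\lambda_i\Gamma_i-\lambda_{i'}\Gamma_{i'}$. The inner product of this vector with $y_i$ is $-\bar\lambda_i\|y_i\|^2$, so $\operatorname{tr}\big(Y^T(A+\bar\Lambda)Y\big)=0$. The columns of $Y$ are even and hence lie in $\mathcal L^\perp$. Thus $Y=0$, and consequently $\Lambda=\bar\Lambda$. Since $A+\bar\Lambda$ preserves parity, the assertion follows. ∎

These pointwise bounds are too weak for large graphs. The next theorem instead limits how much of a function can be carried by the nodes where $\lambda_i$ is small. Put

$$K=-A/\mu,\qquad Q_{ij}=K_{ij}s_{ij},\qquad c=\frac{d-2}{d-1}.$$

By Assumption 4.1, $Q$ is symmetric, its entries are nonnegative, and $Q\mathbf 1=\mathbf 1$.

**Theorem 5.4.** *Let $0<\tau<c$, and suppose $K\prec\tau I$ on $\mathcal L^\perp$. Define*

$$\gamma=4(d-1)\tau(c-\tau),\qquad F=\begin{cases}\tau K(\tau I-K)^{-1}&\text{on }\mathcal L^\perp,\\-\tau I&\text{on }\mathcal L.\end{cases}$$

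(a) *The graph is coercive if there is a symmetric matrix $H\succeq F$ with*

$$|H(i,j)|<\gamma\Big(1+\frac{Q(i,j)}{d-2}\Big)\qquad\text{for all }i,j. \tag{4}$$

(b) *Let the graph be antipodal, and fix a parity. Suppose $H\succeq F$ on functions of that parity, and (4) holds with $Q(i,j)$ replaced by $\bar Q(i,j)=\frac12\big(Q(i,j)+Q(i,j')\big)$. Then $A+\bar\Lambda$ is positive definite on the part of $\mathcal L^\perp$ of that parity.*

*Proof.* Put $\ell_i=\lambda_i/\mu$. Since $\sum_i\lambda_i=-\operatorname{tr}(\mathbf\Gamma^TA\mathbf\Gamma)\le\mu N$, we have $\mathbb E\ell\le1$.

**Step 1: a weighted second-order inequality.** We use a weighted form of the projected test fields of [13–15]. For $u\ge0$, insert $v_i=u_i(e_k^Tz_i)P_ie_l$ into (2) and sum over $k$ and $l$. Since $\operatorname{tr}(P_iP_j)=d-2+\xi_{ij}^2$,

$$(d-1)\sum_i\lambda_iu_i^2\ge\sum_{i,j}A_{ij}|s_{ij}|(d-2+\xi_{ij}^2)u_iu_j.$$

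Hence $\mathbb E[\ell u^2]\ge c\langle u,Qu\rangle$.

Fix $0\ne f\in\mathcal L^\perp$ and $\theta>0$. Take $u=\sqrt{\theta^2+f^2}$ and put $\eta=u-\theta\ge0$. Using $\mathbb E\ell\le1$ and $Q\mathbf 1=\mathbf 1$, we obtain

$$\mathbb E[\ell f^2]\ge2c\theta\,\mathbb E\eta-(1-c)\theta^2+c\langle\eta,Q\eta\rangle. \tag{5}$$

**Step 2: truncation.** Put $r=\tau/c$, $\beta=2\sqrt{r(1-r)}$ and

$$a=\operatorname{sign}(f)\,\big(|f|-\beta\theta/r\big)_+ .$$

We claim that at every node

$$r(f-a)^2+2\beta\theta|a|\le2\theta\eta. \tag{6}$$

If $a=0$, then $u^2\le\theta^2\big(1+4(1-r)/r\big)\le\theta^2(2/r-1)^2$. Thus $rf^2=r(u+\theta)\eta\le2\theta\eta$.

If $a\ne0$, the left side of (6) equals $2\beta\theta|f|-4(1-r)\theta^2$. Since $\beta^2+(2r-1)^2=1$, the Cauchy–Schwarz inequality gives $\beta|f|+(2r-1)\theta\le u$, and (6) follows.

In particular $\eta\ge\beta|a|$. By the intermediate value theorem, we can choose $\theta>0$ with $(1-c)\theta=c\beta\,\mathbb E|a|$. For this choice $a\ne0$. Substitute (6) into (5), and use $c^2\beta^2/(1-c)=\gamma$ and $c\beta^2=\gamma/(d-2)$. This gives

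$$\mathbb E[\ell f^2]\ge\tau\|f-a\|^2+\gamma\,\mathbb E_{i,j}\Big[\Big(1+\frac{Q(i,j)}{d-2}\Big)|a_i||a_j|\Big]. \tag{7}$$

**Step 3: comparison with $H$.** For real $k<\tau$, the maximum of $kx^2-\tau(x-y)^2$ over $x$ is $\tau ky^2/(\tau-k)$. Apply this in an eigenbasis of $K$ on $\mathcal L^\perp$, and recall that $f$ has no component in $\mathcal L$. We get

$$\langle f,Kf\rangle-\tau\|f-a\|^2\le\langle a,Fa\rangle\le\langle a,Ha\rangle.$$

By (4) and (7), $\mathbb E[\ell f^2]>\langle f,Kf\rangle$. This proves (a).

For (b), take $f$ of the given parity. Then $a$ has the same parity, while $f^2$ and $|a|$ are even. In (7) we may therefore replace $\ell$ by $\bar\lambda/\mu$ and $Q$ by $\bar Q$. Step 3 is unchanged. ∎

### 5.3 Stability Analysis of Regular Polytope Formations

**Proposition 5.5.** *Every core in Section 4.1 is coercive.*

*Proof.* We use the spectra in Proposition 4.2. For the simplex, the icosahedron and the cores of the 3-cube and 5-cube, $A\succeq0$ on $\mathcal L^\perp$, so Lemma 5.3(a) applies. For the 24-cell and the 4-cube, $A\succeq-I$ on $\mathcal L^\perp$, so Lemma 5.3(b),(c) applies.

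In the next three cases we treat the parities separately and conclude by Lemma 5.3(c). The edges are the obtuse pairs, so $\bar Q(i,j)=N|s_{ij}|/(2\mu)$. Let $\Pi_\alpha$ be the projection onto the eigenspace of $A$ with eigenvalue $\alpha$. For $\alpha\neq-\mu$, the operator $F$ acts there as $-\tau\alpha/(\tau\mu+\alpha)$.

*Dodecahedron.* On even functions $A\succeq0$. For odd functions, apply Theorem 5.4(b) with $\tau=1/4$. The only positive eigenvalue of $F$ is below $0.4$, so take $H=0.4\,\Pi_{\sqrt5-3}$. By Appendix A.1, $|H(i,j)|=1.2|s_{ij}|$. The required bound is at least $0.5+0.95|s_{ij}|$, which is larger.

*6-cube.* Take $\tau=1/2$. The required bound is $3+2.4|s_{ij}|$, and the only positive eigenvalue of $F$ is $1/3$. For each parity, let $H$ be one third of the corresponding part of $\Pi_{-2}$. The odd part has normalized entries of modulus at most $6$. The even part has normalized entries $15,-5,-1,3,-1,-5,15$ at Hamming distances $0,\dots,6$. The bound holds in both cases.

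*600-cell.* On the odd part of $\mathcal L^\perp$ we have $A\succeq-I$, and Lemma 5.3(b) applies. For even functions take $\tau=2/5$, so the required bound is at least $1.28+1.57|s_{ij}|$. For $\alpha=-3,5,45$, the eigenvalues of $F$ are below $0.18,-0.1,-0.3$, respectively. Take

$$H=0.18\,\Pi_{-3}-0.1\,\Pi_5-0.3\,\Pi_{45}.$$

The character table of $\mathbb I/\{\pm1\}\cong A_5$ gives the following normalized entries, which satisfy the bound.

| $\lvert s_{ij}\rvert$ | $1$ | $0$ | $1/2$ | $\varphi^{\pm1}/2$ |
|---|---|---|---|---|
| $\Pi_{-3}$ | 25 | 5 | −5 | 0 |
| $\Pi_5$ | 18 | −6 | 0 | 3 |
| $\Pi_{45}$ | 1 | 1 | 1 | 1 |
| $H$ | 2.4 | 1.2 | −1.2 | −0.6 |

Cubes with $d\ge7$ are treated in Appendix A.3. ∎

It remains to attach the agents outside the cores.

**Lemma 5.6.** *Suppose a graph and an analytic gain achieve $Z$. Add an agent with target $z$ that measures a set $\mathcal N$ of old agents and is measured by none. On the sphere put $U(x)=\sum_{j\in\mathcal N}\psi(x^Tz_j)$. Let $\mathcal O$ be the orbit of $z$ under the orthogonal maps fixing every $z_j$ in $Z$.*

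*If the second-order points of $U$ are exactly those of $\mathcal O$, and its Hessian is positive definite normal to $\mathcal O$, then the enlarged graph achieves $(Z,z)$.*

*Proof.* The linearization is block triangular, and its new diagonal block is $-\operatorname{Hess}U$. Since $\dim\mathcal M_{(Z,z)}=\dim\mathcal M_Z+\dim\mathcal O$, Definition 3.1(a) holds.

For almost every initial state, the old agents converge exponentially to a point of $\mathcal M_Z$. Choose orthogonal coordinates in which this point is $Z$. The new agent then satisfies $\dot x=-\nabla U(x)+e(t)$, where $\|e(t)\|\le\eta(t)=Ce^{-\alpha t}$ for some $C,\alpha>0$. The analytic function $W(x,\eta)=U(x)+\eta^2/\alpha$ satisfies

$$\dot W\le-\tfrac12\big(\|\nabla U\|^2+\eta^2\big).$$

Both $\|\nabla W\|$ and $\|(\dot x,\dot\eta)\|$ are at most a constant times $(\|\nabla U\|^2+\eta^2)^{1/2}$. By (F2), $x$ converges, necessarily to a critical point of $U$. If the limit is outside $\mathcal O$, the full linearization has a positive eigenvalue. By (F3), this occurs only for a null set of initial states. ∎

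We can now solve Problem 1.

**Theorem 5.7.** *Let $Z\subset\mathcal S^{d-1}$ be the vertex set of a convex regular polytope, with $d\ge3$. There is $\kappa_0>0$, depending on $Z$, with the following property. Under the graph $\mathcal G_Z$ and the gain $h(\xi)=1+\kappa\xi$, $0<\kappa\le\kappa_0$, the formation $\mathcal M_Z$ is exponentially stable for (1), and almost every solution converges exponentially to a point of $\mathcal M_Z$.*

*For every such polytope other than the 120-cell, the conclusion holds for all $\kappa_0$-admissible gains. The graph is undirected unless $Z$ is a cross-polytope or the 120-cell.*

*Proof.* By Proposition 5.5, Theorem 5.2 and Lemma 3.2, every core is achieved. The three cases of Definition 4.4 remain.

*Cubes with $d$ odd.* The energy is the core energy plus $\sum_i\psi(\Gamma_i^T\Gamma_{i'})$, where $i$ runs over the core. Since $h>0$, every second-order point has $\Gamma_{i'}=-\Gamma_i$. There the added terms have zero gradient and Hessian $h(-1)\sum_i\|v_i+v_{i'}\|^2$. Taking $v_{i'}=-v_i$ shows that the core is at a second-order point. Both hypotheses of Lemma 3.2 therefore pass from the core to the cube.

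*120-cell.* For an agent $z$ outside the core, (3) gives, up to a constant,

$$U(x)=-6z^Tx+\frac\kappa2\sum_{q\in C_z}(q^Tx)^2 .$$

The second identity in (3) shows that $z$ and $-z$ are critical points. For small $\kappa$, the function $U$ is a small $C^2$ perturbation of a height function. These are then its only critical points, and they are a nondegenerate minimum and maximum. Apply Lemma 5.6 to each such agent in turn.

*Cross-polytopes.* The single agent $e_1$ is trivially achieved. Add the others in the order $-e_1,e_2,-e_2,\dots$. For $-e_k$, the function $U(x)=\psi(e_k^Tx)$ satisfies Lemma 5.6 because $h>0$. For $e_k$,

$$U(x)=\sum_{l<k}\big(\psi(e_l^Tx)+\psi(-e_l^Tx)\big),$$

and $\mathcal O$ is the unit sphere of $\operatorname{span}(e_k,\dots,e_d)$. Each summand is an even function of $e_l^Tx$ with positive second derivative. Hence $U$ is minimal on $\mathcal O$, with positive definite normal Hessian.

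At a critical point outside $\mathcal O$, the Euclidean gradient equals $\nu x$ with $\nu>0$. This forces $x\perp e_d$, and the Hessian in direction $e_d$ is $-\nu<0$. Lemma 5.6 applies again. ∎

## 6 Conclusion and Future Work

Repulsion over an unweighted graph, with a nearly constant gain, stabilizes every convex regular polytope of dimension at least three almost globally. The proof bounds the stress matrix at second-order points and does not enumerate equilibria.

The threshold $\kappa_0$ comes from compactness, and an explicit value remains to be found. We also leave open whether undirected graphs suffice for all cross-polytopes and for the 120-cell.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.2

Part (b) of Assumption 4.1 is immediate. For (a), the vertex stabilizer is the symmetry group of the regular vertex figure, which acts irreducibly. For odd cubes, use the group of coordinate permutations and even sign changes, which has the same stabilizer as the full cube group.

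By symmetry, $A$ acts on $\mathcal L$ as multiplication by $\sum_jA_{ij}s_{ij}$. It remains to find the other eigenvalues. The simplex has a complete graph and needs no computation.

*Icosahedron and dodecahedron.* Exactly one of $j,j'$ is adjacent to $i$. Thus $A$ acts on even functions as half the all-ones matrix.

The projection onto $\mathcal L$ has normalized entries $3s_{ij}\in\mathbb Q(\sqrt5)$. The substitution $\sqrt5\mapsto-\sqrt5$ gives a second eigenprojection of rank three, with the conjugate eigenvalue. For the dodecahedron $s_{ij}\in\{\pm1,\pm\sqrt5/3,\pm1/3\}$, so the substitution preserves the moduli of the entries.

On odd functions, the dodecahedral matrix $A$ is represented by a symmetric $10\times10$ matrix with entries $\pm1$ and diagonal $-1$. Its four remaining eigenvalues therefore have sum $8$ and sum of squares $16$. Hence they all equal $2$.

*24-cell.* The graph is the complement of the skeleton. On even functions the skeleton acts as the adjacency matrix of $K_{4,4,4}$, with eigenvalues $8,\ 0[9],\ -4[2]$. On odd functions it acts as $2(G-I)$, where $G$ is the Gram matrix of twelve antipodal representatives. Since $G$ has eigenvalues $3[4],\ 0[8]$, complementation gives the table.

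*600-cell.* The graph is a Cayley graph of $\mathbb I$ whose generating set is a union of conjugacy classes. An irreducible character $\chi$ of degree $k$ contributes the eigenvalue $k^{-1}\sum_{\operatorname{Re}q<0}\chi(q)$, with multiplicity $k^2$. The associated projection has normalized entries $k\chi(z_i^{-1}z_j)$.

The even characters, of degrees $1,3,3,4,5$, give $45,5,5,0,-3$. The odd characters, of degrees $2,2,4,6$, give $-11-6\sqrt5,\ -11+6\sqrt5,\ 4,\ -1$.

*Cubes.* Let $M=\lfloor d/2\rfloor\ge2$. Label each core vertex by its first $2M$ signs $\omega\in\{\pm1\}^{2M}$. For odd $d$, the last sign is $\prod_k\omega_k$. Let $y$ denote the Hamming distance between labels. The edges are the pairs with $y\ge y_0$, where $y_0\in\{M,M+1\}$ has the parity of $d$. Put

$$n=2M-1,\qquad\sigma=2(y_0-M)-1,\qquad\varepsilon=(-1)^{d-1},\qquad m=4^M\Big/\binom{2M}M .$$

Thus $\sigma,\varepsilon\in\{\pm1\}$. *Level $k$* is the span of the products of $k$ distinct coordinates of $\omega$. The space $\mathcal L$ is level $1$, together with level $2M$ when $d$ is odd.

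On level $k$, the distance-$y$ matrix has as eigenvalue the coefficient of $x^y$ in $(1-x)^k(1+x)^{2M-k}$. Summing over $y\ge y_0$ shows that $A$ has eigenvalue $-\mu q_{k-1}$ on level $k\ge1$. Here $\mu=\frac12\binom{2M}M$, and $\mu q_l$ is the coefficient of $x^{y_0-1}$ in $(1-x)^l(1+x)^{n-l}$. The Krawtchouk identities [12] give

$$q_0=1,\qquad q_{n-l}=\varepsilon q_l,\qquad(n-l)q_{l+1}=-\sigma q_l-lq_{l-1}.$$

Hence $q_1=-\sigma/n$ and $q_2=-1/n$. Since $l+1\le n-l$ for $l\le M-1$, induction and symmetry give

$$|q_l|\le1/n\qquad(1\le l\le n-1). \tag{8}$$

Together with $q_n=\varepsilon$, this proves Assumption 4.1(c). The values of $q_1$ and $q_2$ give the table for $d=4,5,6$. For $d=6$, the eigenvalue $-2$ occupies levels $4$ and $5$. ∎

### A.2 Proof of Lemma 4.3

The points $\frac12(\varphi,1,\pm\varphi^{-1},0)$ and $\frac12(1,\varphi,0,\pm\varphi^{-1})$ form a cell of $\mathbb I$. Its center has direction $r=(1,1,0,0)/\sqrt2$. The maps $x\mapsto pxp'$, with $p,p'\in\mathbb I$, form the rotation group of the 600-cell, which is transitive on cells. Hence $\mathbb Ir\mathbb I$ is a 120-cell.

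Multiplying on the right by $r^{-1}$ gives $Z=\mathbb I\,\mathbb I'$, where $\mathbb I'=r\mathbb Ir^{-1}$. In particular $Z\supset\mathbb I$. The group $\mathbb I'$ is described like $\mathbb I$, but with odd permutations, so $\mathbb I\cap\mathbb I'=\mathbb T$.

Thus $Z$ consists of five cosets $\mathbb Ig$, on which $\mathbb I'$ acts from the right as $A_5$. The stabilizer $\mathbb T$ of the coset $\mathbb I$ is transitive on the other four. The maps $x\mapsto pxp'$, with $p\in\mathbb I$ and $p'\in\mathbb T$, therefore preserve $\mathbb I$ and are transitive on $Z\setminus\mathbb I$. It suffices to treat the single vertex

$$z=\tfrac12(\varphi,-\varphi^{-1},0,1)\cdot\tfrac12(\varphi,1,0,-\varphi^{-1})=\tfrac14(3\varphi-1,\varphi^{-1},\varphi^{-1},\varphi^{-1}).$$

Let $C_z$ consist of

$$\tfrac12(\varphi,1,\varphi^{-1},0),\qquad\tfrac12(\varphi,-1,\varphi^{-1},0),\qquad\tfrac12(\varphi^{-1},\varphi,-1,0),$$

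together with the cyclic shifts of their last three coordinates. The three inner products with $z$ are $(\varphi+2)/4$, $3/4$ and $(3-\varphi)/4$. Summing and using $\varphi^2=\varphi+1$ gives both identities in (3). ∎

### A.3 Proof of Proposition 5.5 for Cubes with $d\ge7$

We keep the notation of Appendix A.1. All normalized entries below are functions of $y$.

**Choice of $H$.** Put $g(y)=\operatorname{sign}(2M-2y+\sigma)$. Then $K(y)=m(g(y)-1)$, and the average of $mg$ is $\sigma$. The projections onto levels $0$, $1$ and $2M$ have normalized entries $1$, $2M-2y$ and $(-1)^y$. The part $B$ of $K$ on levels $2,\dots,2M-1$ is therefore

$$B(y)=mg(y)-\sigma-(2M-2y)-\varepsilon(-1)^y.$$

Take $\tau=\frac12+\frac1n$, which is less than $c$ for $d\ge7$. With $B^2$ denoting the matrix square, define

$$H(y)=B(y)+2B^2(y)-\tfrac13\big(1+(-1)^y\big).$$

For $x\le1/n$ we have $\tau x/(\tau-x)=x+x^2/(\tau-x)\le x+2x^2$. By (8), $H\succeq F$ on levels $2,\dots,2M-1$. On level $1$ we have $H=0$ and $F=-\tau$.

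On levels $0$ and $2M$ we have $H=-1/3$. Each of these levels either lies in $\mathcal L$ or has $K\le-1$, so $F\le-\tau/(1+\tau)\le-1/3$ there. Hence $H\succeq F$, and only (4) remains to be checked.

**Computation of $B^2$.** Put

$$D=2M+2,\qquad p_l=4^{-l}\binom{2l}l,\qquad L=1+(2M-2y)+(-1)^y=D-4\lceil y/2\rceil .$$

Let $R(y)$ be the probability that $\operatorname{sign}(\sigma+\sum_k\omega_k)$ changes when $y$ fixed coordinates of a uniformly random $\omega$ are flipped. Squaring the matrix with normalized entries $mg$, and removing levels $0$, $1$ and $2M$, gives

$$B^2(y)=m^2\big(1-2R(y)\big)-L.$$

Let $X$, $Y$ and $e$ be independent sums of $y$, $2M-y$ and one random sign, respectively. By symmetry,

$$R(y)=\Pr(|X|>|Y+e|),\qquad R(y+1)=\Pr(|X+e|>|Y|).$$

Since $X$ and $Y$ have equal parity, the two probabilities conditioned on $(X,Y)$ differ only when $X=Y=0$. Hence $R(y+1)-R(y)$ equals $p_lp_{M-l}$ for $y=2l$, and vanishes for odd $y$. It follows that $B^2(y)=b(L)$, where

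$$b(D-4k)=m^2\Big(1-2\sum_{l<k}p_lp_{M-l}\Big)-(D-4k),\qquad0\le k\le M+1.$$

Consequently

$$H(y)=mg+\Delta-\big(L-2b(L)\big),\qquad\Delta=\tfrac23-\sigma+\big(\tfrac23-\varepsilon\big)(-1)^y, \tag{9}$$

and $|\Delta|\le10/3$.

**The case $d\ge12$.** Here $M\ge6$. For $d=2M$ we have $\gamma=2M-3-8/n$, and for $d=2M+1$ the value is larger. It is thus enough to prove $|H(y)|<2M-4$.

Extend $b$ piecewise linearly to $[-D,D]$. The numbers $p_lp_{M-l}$ form the discrete arcsine law, which is symmetric and has total mass one. Hence $b$ is odd. Its slopes are $\frac12m^2p_lp_{M-l}-1$. Since $p_{l+1}/p_l$ increases with $l$, the function $b$ is convex on $[0,D]$.

Wallis's inequalities state that $\pi(l+\frac14)\le p_l^{-2}\le\pi(l+\frac12)$. Since $m=1/p_M$, every slope is at least

$$\frac{M+1/4}{M+1}-1=-\frac3{2D}.$$

Therefore

$$-\tfrac32\le b(x)\le(m^2-D)\,x/D\qquad(0\le x\le D). \tag{10}$$

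The same inequalities give $m>4.43$ and $\frac2\pi m^2<D\le\frac2\pi m^2+\frac32$. Thus

$$b(D)=m^2-D>\tfrac52,\qquad b(D-4)=m^2-2m-D+4>\tfrac12.$$

Combining these two bounds with (10), every $x\ge0$ of the form $D-4k$, $k\ge0$, satisfies

$$-(2m^2-3D)_+\le x-2b(x)\le D-5. \tag{11}$$

We have $gL\ge0$, except when $y=M$, $g=-1$ and $L=2$. Outside this exception, (9) and (11) give

$$m-\tfrac{10}3-(D-5)\le gH\le m+\tfrac{10}3+(2m^2-3D)_+ .$$

The left side exceeds $-(2M-4)$ because $m>4.43$. Also, $m^2\le\pi(M+\frac12)$ implies

$$m\le4.52+0.35(M-6),\qquad(2m^2-3D)_+\le0.3(M-6).$$

The right side is therefore below $7.86+0.65(M-6)<2M-4$.

In the exceptional case $\sigma=\varepsilon=-1$ and $y$ is even, so $H=-m+\frac43+2b(2)$. By (10), $|b(2)|\le3/2$. Hence $|H|\le m+\frac53<2M-4$.

**The cases $7\le d\le11$.** The required data are

$$\begin{array}{lll}
M=3:&m=16/5,&b(8),b(4)=2.24,\ -0.16;\\
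M=4:&m=128/35,&b(10),b(6),b(2)\approx3.3747,\ 0.0604,\ -0.1192;\\
M=5:&m=256/63,&b(12),b(8),b(4)\approx4.5120,\ 0.3850,\ -0.1300.
\end{array}$$

Since $b$ is odd, (9) gives the following rational numbers, rounded to two decimals.

| $d$ | $\gamma$ | $H(0),\dots,H(2M)$ |
|---|---|---|
| 7 | 2.24 | 1.01, 0.88, 0.21, −1.20, −1.87, **3.12**, **2.45** |
| 8 | 3.86 | 3.74, −2.22, 1.11, 1.42, −2.56, −1.42, 1.91, 2.22, **5.56** |
| 9 | 4.78 | −0.26, −2.22, −2.89, 1.42, 0.75, −1.42, −2.09, 2.22, 1.56 |
| 10 | 6.11 | 2.42, −5.17, −1.83, −2.20, 1.14, 2.06, −2.73, −1.80, 1.53, 1.17, 4.50 |
| 11 | 7.06 | 2.42, −1.17, −1.83, 1.80, 1.14, −2.06, −2.73, 2.20, 1.53, 5.17, 4.50 |

All entries except the three in bold have modulus below $\gamma$. For $d=7$, the bold entries have $s_{ij}=-5/7$ and $Q(i,j)=32/7$, so the right side of (4) exceeds $4.2$. For $d=8$, the bold entry has $s_{ij}=-1$ and $Q(i,j)=256/35$, so the right side exceeds $8.5$.

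Thus (4) holds for every $d\ge7$, and Theorem 5.4(a) gives coercivity. ∎
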